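# A fourth-power law for the tilt-corrected cutting-plane method with inexact subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hare and Planiden compute the proximal point of a convex function by a cutting-plane method that uses exact function values, subgradients with error less than $\varepsilon$, and a tilt-correct step. We determine how many iterations this method can take. Let the objective be $K$-Lipschitz with $\varepsilon\le K$, let $r$ be the prox-parameter, and let $s\le K/r$ be the stopping tolerance. For each of their four bundle variants, the worst case over all dimensions is of order
$$\Big(\frac{K}{rs}\Big)^2\max\Big\{1,\Big(\frac{\varepsilon}{rs}\Big)^2\Big\}.$$
When $\varepsilon\ge16rs$, the smallest bundle attains this order in the plane. In the same range, the other three variants can need $c_n(\varepsilon/(rs))^{4-8(3/4)^{\lfloor\sqrt n\rfloor}}$ iterations on an affine function on $\mathbb R^n$. Moving the tilt-correct step from the prox-centre to the best point found restores the order $(K/(rs))^2$ of the exact case. We also show that the accuracy guarantee stated for the method is false, and give a replacement.

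## 1 Introduction

The proximal point of a convex function $f:\mathbb R^n\to\mathbb R$, with prox-centre $z$ and prox-parameter $r>0$, is
$$x^*=\operatorname{Prox}_f^r(z):=\operatorname*{argmin}_x\Big\{f(x)+\frac r2\|x-z\|^2\Big\}.$$
When $f$ is known only through an oracle, a standard way to find $x^*$ is to compute proximal points of successively better cutting-plane models. Hare and Planiden [6] adapt this procedure to an oracle whose function values are exact and whose subgradients are wrong by less than $\varepsilon$. Any cut that passes above $f$ at $z$ is tilted down. The method stops when the model is within $rs^2$ of $f$ at the current iterate.

The analysis in [6] gives no bound on the number of iterations. The experiments there compare four ways of managing the bundle, and the authors observe that the stopping test can be hard to satisfy even at accurate points. This paper finds the worst case for all four variants. With exact subgradients the count grows like $s^{-2}$. With a fixed error level it grows like $s^{-4}$, and keeping every cut does not help.

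The reason is that inexact cuts can lead the iterates uphill. The optimal value of the model subproblem still increases at every step, but the true objective can increase just as fast, so the gap does not close. The total climb is of order $\varepsilon^2/r$, and each step may account for as little as $r^3s^4/K^2$ of it, up to constants.

**Remark 1.1.** Our lower bounds concern this method and its stopping test. They are not lower bounds for every algorithm with the same oracle. Indeed, Theorem 3.4 shows that a small change to the method removes the extra factor.

Throughout, $f$ is convex and globally $K$-Lipschitz, with $0<\varepsilon\le K$. Section 2 states the method and discusses earlier work. In Section 3 we bound the number of iterations and analyze the modified tilt-correct step. There we also show that the worst-case error of the output is $\sqrt{s^2+\varepsilon K/r^2}$ to within $2\varepsilon/r$, provided $s\le(K-\varepsilon)/r$. This contradicts the bound $s+\varepsilon/r$ stated in [6].

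Section 4 proves the matching lower bound on the number of iterations. For bundles that keep their active cuts, that example has large dimension. Section 5 therefore gives a second construction, in fixed dimension $n$ and with $f$ affine, whose exponent is $4-O(e^{-c\sqrt n})$. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean. At a point $x$, the oracle returns $f(x)$ and any vector $\tilde g$ with $\operatorname{dist}(\tilde g,\partial f(x))<\varepsilon$. We write
$$G:=K+\varepsilon,\qquad \tau:=s^2,\qquad F(x):=f(x)+\frac r2\|x-z\|^2 .$$
Dividing $f$ by $r$ replaces $(K,\varepsilon,r)$ with $(K/r,\varepsilon/r,1)$ and leaves $s$ and the iterates unchanged. Theorems are stated for general $r$. **In all lemmas and proofs, $r=1$.** Statement numbers in [6] refer to the arXiv version.

### 2.2 The algorithm

A bundle $\mathcal B_k$ is a finite set of affine functions, and the model $\phi_k$ is their maximum.

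- **Step 0:** *Initialization.* Call the oracle at $x_0=z$. Set $g_0=\tilde g_0$, $\ell_0(x)=f(z)+\langle g_0,x-z\rangle$, $\mathcal B_0=\{\ell_0\}$ and $k=1$.
- **Step 1:** *Proximal point.* Compute $x_k=\operatorname{Prox}^r_{\phi_{k-1}}(z)$ and call the oracle there.
- **Step 2:** *Stopping test.* Set $h_k=f(x_k)-\phi_{k-1}(x_k)$. If $h_k\le rs^2$, output $x_k$ and stop.
- **Step 3:** *Tilt-correct.* Let $g_k$ be the projection of $\tilde g_k$ onto $\{g:f(x_k)+\langle g,z-x_k\rangle\le f(z)\}$. Define the cut $\ell_k(x)=f(x_k)+\langle g_k,x-x_k\rangle$.
- **Step 4:** *Update.* Form the aggregate $\bar\ell_k(x)=\phi_{k-1}(x_k)+r\langle z-x_k,x-x_k\rangle$ and choose $\mathcal B_k$ with
$$\{\ell_0,\bar\ell_k,\ell_k\}\subseteq\mathcal B_k\subseteq\mathcal B_{k-1}\cup\{\bar\ell_k,\ell_k\}.\tag{2.1}$$
Increase $k$ and go to Step 1.

Step 3 is the projection derived in [6, §3.1]. Condition (2.1) rules out restoring a discarded cut. The *number of iterations* is the index $k$ at which the method stops.

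The *3-bundle* takes $\mathcal B_k=\{\ell_0,\bar\ell_k,\ell_k\}$. We say that a variant *keeps active cuts* if $\mathcal B_k$ contains every $\ell_j\in\mathcal B_{k-1}$ with $\ell_j(x_k)=\phi_{k-1}(x_k)$. The other three variants of [6, §5.1] do so. These are the active bundle, the almost active bundle, and the $(k+2)$-bundle, which keeps every cut.

The set in Step 3 is closed and convex and contains $\partial f(x_k)$. Hence $g_k$ is still within $\varepsilon$ of a subgradient [6, Lemma 3.1], and
$$\|g_j\|\le G,\qquad \ell_j(x)\le f(x)+\varepsilon\|x-x_j\|\quad\text{for all }x.\tag{2.2}$$
By the optimality condition in Step 1, $\bar\ell_k$ is a convex combination of members of $\mathcal B_{k-1}$. So every member of $\mathcal B_k$ is a convex combination of $\ell_0,\dots,\ell_k$, and (with $r=1$)
$$\|x_k-z\|\le G,\qquad \phi_k\le\max\{\phi_{k-1},\ell_k\}.\tag{2.3}$$
Finally, put $\Phi_k:=\phi_{k-1}(x_k)+\frac12\|x_k-z\|^2$. Then
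$$h_k=F(x_k)-\Phi_k,\qquad \bar\ell_k(x)+\tfrac12\|x-z\|^2=\Phi_k+\tfrac12\|x-x_k\|^2 .\tag{2.4}$$

### 2.3 Relation to other complexity results

With exact subgradients, the method is a sequence of null steps of a proximal bundle method. The analyses in [4, 5, 10, 11, 14] lead to bounds of order $(K/(rs))^2$, in some cases up to a logarithm, and Lemma 3.1 below is their basic estimate. Zhang, Saha and Vishwanathan [15] show that this order is attained in high dimension. For the polyhedral objectives arising from submodular functions, Zhou, Gupta and Udell [16] prove linear convergence with an instance-dependent rate. All of these arguments use a model that lies below $f$.

Inexact bundle methods are treated in a general framework in [3]. Subgradient errors bounded in norm are studied in [6, 7], where the convergence results are asymptotic. Díaz and Grimmer [4] list inexact oracles as a case that their rates do not cover. We know of no earlier iteration bound, upper or lower, for the method above with $\varepsilon>0$.

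Our examples borrow several classical devices. The maximum of coordinates is the hard function of Nemirovski and Yudin [13]. The planar example combines the zigzag of the conditional gradient method [2] with Haugazeau's projection onto two halfspaces [8]. Section 5 keeps cuts from interfering with one another by making them tangent to spheres, as in Nemirovski's example for Kelley's method [9, §XV.1.1]. It also uses a sum of circular motions at different scales, in the spirit of Assouad's embedding [1].

## 3 Rate of Convergence and Accuracy

The results of this section hold for every bundle variant satisfying (2.1).

### 3.1 The number of iterations

We need two facts about $\Phi_k$: it increases by a definite amount at each step, and its total increase is limited.

**Lemma 3.1.** *If the test fails at iteration $k$, then $\Phi_{k+1}\ge\Phi_k+h_k^2/(8G^2)$.*

*Proof.* Let $d=\|x_{k+1}-x_k\|$. The affine function $\ell_k-\bar\ell_k$ equals $h_k$ at $x_k$ and has slope at most $2G$. For $\lambda\in[0,1]$ we have $\phi_k\ge(1-\lambda)\bar\ell_k+\lambda\ell_k$, so (2.4) gives
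$$\Phi_{k+1}\ge\Phi_k+\tfrac12d^2+\lambda(h_k-2Gd)\ge\Phi_k+\lambda h_k-2\lambda^2G^2 .$$
Since $h_k\le f(x_k)-\ell_0(x_k)\le2G\|x_k-z\|\le2G^2$, we may take $\lambda=h_k/(4G^2)$. ∎

**Lemma 3.2.** *Suppose the test fails at iterations $1,\dots,N$. Then*
$$\Phi_{N+1}-\Phi_i\le2h_i+2\varepsilon^2\qquad(1\le i\le N).$$

*Proof.* Let $D=\max_{i\le j\le N+1}\|x_j-x_i\|$, and let $i<k\le N+1$. By (2.3),
$$\bar\ell_k\le\phi_{k-1}\le\max\{\phi_{i-1},\ell_i,\dots,\ell_{k-1}\}.$$
At $x_i$, the right side is at most $f(x_i)+\varepsilon D$, by (2.2) and $h_i>0$. With (2.4), this gives
$$\Phi_k+\tfrac12\|x_i-x_k\|^2\le\Phi_i+h_i+\varepsilon D .\tag{3.1}$$
Choose $k$ attaining $D$. Since $\Phi_k\ge\Phi_i$, we obtain $\frac12D^2\le h_i+\varepsilon D$. Hence
$$\varepsilon D\le\varepsilon^2+\varepsilon\sqrt{\varepsilon^2+2h_i}\le2\varepsilon^2+h_i .$$
Now apply (3.1) with $k=N+1$. ∎

**Theorem 3.3.** *For $s>0$, the number of iterations is at most*
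$$2+64\Big(\frac{K+\varepsilon}{rs}\Big)^2\max\Big\{1,\Big(\frac{\varepsilon}{rs}\Big)^2\Big\}.$$

*Proof.* Suppose the first $N$ tests fail. Put $E=\max\{\tau,\varepsilon^2\}$ and $\Delta_i=\Phi_{N+1}-\Phi_i$. The sequence $\Delta_i$ is decreasing, and Lemma 3.2 gives
$$\Delta_i\le2h_i+2E.\tag{3.2}$$

If $\Delta_i\ge4E$, then $h_i\ge\Delta_i/4$, so $\Delta_{i+1}\le\Delta_i-\Delta_i^2/(128G^2)$ by Lemma 3.1. Thus $1/\Delta_i$ grows by at least $1/(128G^2)$ per step in this range. At most $1+32G^2/E$ indices therefore have $\Delta_i\ge4E$.

Every remaining step reduces $\Delta_i$ by more than $\tau^2/(8G^2)$, so there are at most $32G^2E/\tau^2$ of them. Since $E\ge\tau$, we conclude that $N\le1+64G^2E/\tau^2$. ∎

### 3.2 Tilting at the best point

The term $\varepsilon^2$ in Lemma 3.2 appears because a new cut may pass above $f$ at a good point that has already been visited. Tilting at $z$ does not prevent this, but tilting at the best known point does.

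Set $\hat x_0=z$. For $k\ge1$, let $\hat x_k=x_k$ if $F(x_k)<F(\hat x_{k-1})$, and $\hat x_k=\hat x_{k-1}$ otherwise.

**Theorem 3.4.** *Replace $z$ by $\hat x_k$ in Step 3 only. Then, for $s>0$, the number of iterations is at most $2+64\big((K+\varepsilon)/(rs)\big)^2$.*

*Proof.* The new set in Step 3 still contains $\partial f(x_k)$, so (2.2)–(2.4) and Lemma 3.1 remain valid. Suppose the first $N$ tests fail. We claim that $\phi_k(\hat x_k)\le f(\hat x_k)$ for $0\le k\le N$.

This is clear for $k=0$. For $k\ge1$, Step 3 gives $\ell_k(\hat x_k)\le f(\hat x_k)$. We also have $\phi_{k-1}(\hat x_k)\le f(\hat x_k)$: by induction if $\hat x_k=\hat x_{k-1}$, and because $h_k>0$ if $\hat x_k=x_k$. The claim follows from (2.3).

Consequently $\Phi_{N+1}\le F(\hat x_N)\le F(x_i)=\Phi_i+h_i$ for $1\le i\le N$. So (3.2) holds with $E=\tau$, and the count in the proof of Theorem 3.3 applies. ∎

This change needs no extra oracle calls and no knowledge of $\varepsilon$.

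### 3.3 The accuracy of the output

Corollary 4.5 of [6] states that the output is within $s+\varepsilon/r$ of $x^*$. Its proof rests on inequality (3.5) of that paper, which bounds the whole model by $f(x)+\varepsilon\|x-x_i\|$ for a single index $i$. By (2.2), however, each cut needs its own index. The statement fails already in one dimension.

**Proposition 3.5.** *The output $x_k$ of the algorithm of Section 2.2 satisfies*
$$\|x_k-x^*\|\le\sqrt{s^2+\frac{\varepsilon K}{r^2}}+\frac{2\varepsilon}r .$$
*If $0\le s\le(K-\varepsilon)/r$, the supremum of $\|x_k-x^*\|$ over instances with $n=1$ is at least $\sqrt{s^2+\varepsilon K/r^2}-\varepsilon/r$.*

*Proof.* Take $z=0$. Step 3 ensures $\phi_{j-1}(0)=\ell_0(0)$, so $g_0\in\partial\phi_{j-1}(0)$. Also $-x_j\in\partial\phi_{j-1}(x_j)$, and monotonicity gives $\langle x_j+g_0,x_j\rangle\le0$. All iterates therefore lie in one ball of diameter $\|g_0\|\le G$.

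Let $d=\|x_k-x^*\|$. By (2.2), $\bar\ell_k(x^*)\le f(x^*)+\varepsilon(G+d)$, and so (2.4) gives
$$\Phi_k+\tfrac12d^2\le F(x^*)+\varepsilon(G+d).$$
Strong convexity gives $F(x^*)+\frac12d^2\le F(x_k)\le\Phi_k+\tau$. Adding, we get $d^2\le\tau+\varepsilon(K+\varepsilon+d)$, which implies the upper bound.

For the lower bound, fix $0<e<\varepsilon$ and put $k_0=K-e$. Let $d>0$ solve $d(d+e)=\tau+ek_0$. Since $\tau\le k_0^2$, we have $d\le k_0$. Define
$$f(x)=\max\big\{Kx,\ \tau-k_0^2+(k_0-d)(x+k_0)\big\}.$$
The two pieces meet at $d-k_0\le0$, and the second is the larger to the left of this point. So $k_0-d\in\partial f(d-k_0)$, which means $x^*=d-k_0$. Also $f(0)=0$ and $K\in\partial f(0)$.

Let the oracle return $k_0$ at $0$. Then $x_1=-k_0$ and $h_1=\tau$, so the method stops with error $d$. Finally, $(d+e)^2\ge\tau+eK$. Letting $e\uparrow\varepsilon$ completes the proof. ∎

**Remark 3.6.** With $K=r=1$, $s=0$ and $e=0.01$, the error in this example is about $0.095$. When $s=0$, the iterates stay at $x_1$ even if the test is ignored and all later subgradients are exact. This confirms the expectation in [6, §6] that errors tending to zero need not give convergence to $x^*$. The example applies equally to the method of Theorem 3.4, which improves the speed but not this error.

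## 4 A Matching Lower Bound

### 4.1 A family of examples

Here and in Section 5, unless stated otherwise, we assume $\varepsilon\ge16s>0$. Set
$$a=\frac\varepsilon2,\qquad\kappa=\frac K2,\qquad\eta=\frac{4\tau}a,\qquad\Gamma(v)=\eta(a-v).$$
Then $\kappa\ge a$, $\tau\le a^2/64$, $\eta\le a/16$, and
$$2\tau\le\Gamma(v)\le4\tau\qquad(0\le v\le a/2).$$
Write points as $x=(v,y)\in\mathbb R\times\mathbb R^{n-1}$. Let $\sigma\ge0$ be a $1$-Lipschitz sublinear function of $y$, and take
$$z=(a,0),\qquad f(v,y)=av+\Gamma(v)+\kappa\sigma(y).\tag{4.1}$$
This $f$ is convex and $K$-Lipschitz. At $z$, the oracle returns $(a,0)$, which is at distance $\eta$ from a subgradient. Thus $\ell_0(x)=av$ and $x_1=0$.

We write each bundle member as $\ell_0+c$ and refer to it by $c$. Since $f(z)=\ell_0(z)$, Step 3 leaves a cut unchanged whenever $c(z)\le0$. The following lemma identifies all the iterates in our examples.

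**Lemma 4.1.** *Suppose that every member $c$ of $\mathcal B_k$ satisfies $c(x)\le0$ at a point $x=(v,y)$. Suppose also that*
$$x=-\sum_c\lambda_c\nabla c,\qquad\lambda_c\ge0,\qquad\sum_c\lambda_c\le1,$$
*where the sum runs over members that vanish at $x$. Then $x_{k+1}=x$, $\phi_k(x)=\ell_0(x)$, and $h_{k+1}=\Gamma(v)+\kappa\sigma(y)$. In particular, the test fails there if $0\le v\le a/2$.*

*Proof.* Since $\ell_0(x)+\frac12\|x-z\|^2=\frac12\|x\|^2+\frac12a^2$, Step 1 minimizes $\max_cc+\frac12\|\cdot\|^2$. The zero function belongs to the bundle, and we give it the remaining weight $1-\sum\lambda_c$. This shows that $-x\in\partial(\max_cc)(x)$. ∎

Aggregates are convex combinations of cuts. The first hypothesis therefore holds whenever all cuts generated so far are nonpositive at $x$.

For the rest of this section, the oracle answers at $x_k=(v_k,y_k)$, $k\ge1$, with $(0,\kappa\zeta_k)$, where $\zeta_k\in\partial\sigma(y_k)$. That is, it drops the first component of a subgradient. The error is the same vector at every such call, and its norm is $a-\eta<\varepsilon$. The resulting cut is
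$$c_k(v,y)=\Gamma(v_k)-a(v-v_k)+\kappa\langle\zeta_k,y\rangle.\tag{4.2}$$
For $v_k\le a$ we have $c_k(z)=(\eta-a)(a-v_k)\le0$, so no tilt-correction occurs.

Both examples begin in the same way. Define
$$u_0=0,\qquad u_{i+1}=u_i+\Gamma(u_i)/a,\qquad T_i(v,y)=a(u_{i+1}-v).$$
While $u_i\le a/2$, the increments lie in $[2\tau/a,4\tau/a]$. At $(u_i,0)$, the choice $\zeta=0$ produces the cut $T_i$. Lemma 4.1, with weight $u_{i+1}/a$ on $T_i$, shows that the next iterate is $(u_{i+1},0)$. We answer in this way until we first reach a point
$$(u_i,0)\quad\text{with}\quad a/4\le u_i\le5a/16.\tag{4.3}$$

### 4.2 The 3-bundle

**Lemma 4.2.** *With $n=2$ and $\sigma(y)=|y|$, the 3-bundle can take more than $2^{-14}K^2\varepsilon^2/\tau^2$ iterations.*

*Proof.* From (4.3) on, take $\zeta_k=\operatorname{sign}y_k$, with $\zeta_k=1$ if $y_k=0$. Suppose the current iterate $x=(v,y)$ satisfies
$$a/4\le v\le a/2,\qquad\kappa|y|\le4\tau,$$
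and that the model equals $\ell_0$ at $x$. This holds at (4.3). By symmetry, assume $y\ge0$.

The next bundle consists of $0$, the aggregate $x'\mapsto\langle x,x-x'\rangle$, and the cut (4.2). Put
$$\theta=\frac{\Gamma(v)+\kappa y}{\kappa v+ay}\le\frac{32\tau}{\kappa a},\qquad x^+=(v^+,y^+)=(v+\theta y,\ y-\theta v).$$
All three members vanish at $x^+$. Taking components along $x$ and $(y,-v)$, we find that $x^+=\mu x+\lambda(a,-\kappa)$, where
$$\lambda=\frac{\theta\|x\|^2}{\kappa v+ay}\ge0,\qquad\mu=1-\frac{\theta(av-\kappa y)}{\kappa v+ay}\ge1-\frac{\theta a}{\kappa}\ge0 .$$
Moreover, $1-\mu-\lambda$ has the sign of $av-v^2-\kappa y-y^2$. This is positive, because $av-v^2\ge3a^2/16\ge12\tau$ and $\kappa y+y^2\le5\tau$. By Lemma 4.1, $x^+$ is the next iterate and the model equals $\ell_0$ there.

Since the cut vanishes at $x^+$, we have $\kappa y^+=-\Gamma(v)+a\theta y\ge-4\tau$. Also $y^+\le y$, so $\kappa|y^+|\le4\tau$. Finally,
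$$0\le v^+-v=\theta y\le\frac{128\tau^2}{\kappa^2a}.$$
The argument repeats, and the test fails, until $v$ exceeds $a/2$. This takes at least
$$\frac{3a}{16}\cdot\frac{\kappa^2a}{128\tau^2}>2^{-14}\frac{K^2\varepsilon^2}{\tau^2}$$
steps. ∎

### 4.3 Bundles that keep active cuts

A bundle that keeps both sides of $|y|$ does not zigzag. For such bundles we use many pieces, which the method must collect again each time $v$ advances.

**Lemma 4.3.** *Let $m=\lfloor\kappa^2/(16\tau)\rfloor$, $n=m+1$ and $\sigma(y)=\max\{0,y_1,\dots,y_m\}$. Every variant that keeps active cuts can take more than $2^{-14}K^2\varepsilon^2/\tau^2$ iterations.*

*Proof.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Suppose the current iterate is $(u_i,0)$ with $a/4\le u_i\le a/2$. Suppose also that the latest cut is $T_{i-1}$, and that all cuts so far are nonpositive on $\{v\ge u_i,\ y\le0\}$. This holds at (4.3).

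We claim that the method can be led through the points
$$x^{(j)}=\Big(u_i,\ -\frac{\Gamma(u_i)}{\kappa}(e_1+\dots+e_j)\Big),\qquad j=0,\dots,m.$$
At $x^{(j-1)}$, choose $\zeta=e_j\in\partial\sigma$, which gives the cut $T_i+\kappa y_j$. The cuts
$$T_{i-1},\quad T_i+\kappa y_1,\quad\dots,\quad T_i+\kappa y_j$$
all vanish at $x^{(j)}$. All but the last were active at $x^{(j-1)}$, so they are in the bundle.

Give weight $\Gamma(u_i)/\kappa^2$ to each of the last $j$ cuts, and weight $u_i/a-j\Gamma(u_i)/\kappa^2$ to $T_{i-1}$. The latter is nonnegative because $4m\tau/\kappa^2\le1/4$. The weights sum to $u_i/a\le1$, and Lemma 4.1 proves the claim.

At $x^{(m)}$, choose $\zeta=0$, which gives the cut $T_i$. All cuts are now nonpositive on $\{v\ge u_{i+1},\ y\le0\}$. By Lemma 4.1 the next iterate is $(u_{i+1},0)$, and the pattern repeats.

At least $3a^2/(64\tau)$ indices $i$ have $a/4\le u_i\le a/2$. Each accounts for $m+1\ge\kappa^2/(16\tau)$ failed tests. The product of these bounds is $3\cdot2^{-14}K^2\varepsilon^2/\tau^2$. ∎

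We can now state the main result.

**Theorem 4.4.** *Let $0<\varepsilon\le K$ and $0<s\le K/r$, and put*
$$\Lambda=\Big(\frac K{rs}\Big)^2\max\Big\{1,\Big(\frac\varepsilon{rs}\Big)^2\Big\}.$$
*Consider the 3-bundle, or any variant satisfying (2.1) that keeps active cuts. The largest number of iterations, over all dimensions, convex $K$-Lipschitz functions and oracles, lies between $2^{-14}\Lambda$ and $258\Lambda$. For the 3-bundle with $\varepsilon\ge16rs$, the lower bound holds in $\mathbb R^2$.*

*Proof.* The upper bound follows from Theorem 3.3. For $\varepsilon\ge16s$, the lower bound is Lemma 4.2 or Lemma 4.3.

For $\varepsilon<16s$, we use the classical exact example. Let $z=0$, and let $f$ be $K$ times the largest coordinate, in dimension greater than $K^2/\tau+1$. At each call, the oracle returns $K$ times a coordinate vector not used before. Then $x_k=-K\mu$ for a probability vector $\mu$ supported on $k$ coordinates, so the next answer is a true subgradient. We have $f(x_k)=0$ and $h_k=K^2\|\mu\|^2\ge K^2/k$. Hence the method takes at least $K^2/\tau\ge\Lambda/256$ iterations. ∎

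The exact example also shows that the order in Theorem 3.4 cannot be improved.

**Remark 4.5.** For the function (4.1) we have $x^*=(\eta,0)$ with $\eta\le s/2$. The first iterate $x_1=0$ is thus already within the tolerance of $x^*$. The method then spends its time moving away, to a distance of order $\varepsilon$.

## 5 Affine Functions in Fixed Dimension

The example of Lemma 4.3 has dimension of order $K^2/\tau$. One might hope that a large bundle is fast when $n$ is fixed. We now show that the exponent of $\varepsilon/s$ stays close to $4$, even when $\sigma=0$ in (4.1), so that $f$ is affine. In this section the error may vary from call to call.

### 5.1 Chains of projections

Let $M,C\ge1$. An *$(M,C)$-chain of length $N$* in $\mathbb R^n$ consists of points $p_1=0,p_2,\dots,p_{N+1}$ and affine functions $\chi_1,\dots,\chi_N$ with the following properties.

- **a)** $1/(CM)\le\chi_k(p_k)\le C/M$, and $\chi_j(p_k)\le0$ whenever $j<k$.
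- **b)** There are index sets $S_0=\emptyset$ and $S_k\subseteq S_{k-1}\cup\{k\}$ such that $\chi_j(p_{k+1})=0$ for $j\in S_k$, and $p_{k+1}$ is a nonnegative combination of the vectors $-\nabla\chi_j$, $j\in S_k$.
- **c)** $\|p_k\|\le C$ and $\|\nabla\chi_k\|\le C$, and the first coordinate of $-\nabla\chi_k$ is at least $1/C$.

Thus $p_{k+1}$ is the projection of the origin onto $\{\chi_1\le0,\dots,\chi_k\le0\}$, and each new constraint cuts off the current point by about $1/M$. By (b) and (c), every $p_k$ has nonnegative first coordinate.

We say that the exponent $\beta$ is *attained* in $\mathbb R^n$ if there is a $C$ such that, for every $M\ge1$, some $(M,C)$-chain in $\mathbb R^n$ has length at least $M^\beta$.

For a first example, let $q$ have first coordinate $1$ and $\|q\|^2\le2$, and let $J=\lceil M\rceil$. The points $(k-1)q/J$ and the functions $\chi_k(x)=\langle q,kq/J-x\rangle$ form an $(M,2)$-chain of length $J$ that ends at $q$. We call it the *ramp* to $q$. It shows that the exponent $1$ is attained in $\mathbb R$.

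**Lemma 5.1.** *Suppose $\beta$ is attained in $\mathbb R^n$. Then there is $c>0$, independent of $\varepsilon$ and $s$, with the following property. On (4.1) with $\sigma=0$, every variant that keeps active cuts can take at least $c(\varepsilon/s)^{2\beta}$ iterations.*

*Proof.* Put $\varrho=a/(2C^5)$ and $M=a^2/(8C^7\tau)$. If $M<1$, the claim holds for small $c$. Otherwise, take an $(M,C)$-chain of length $N\ge M^\beta$. We show that the iterates can be $x_k=\varrho p_k$. Their first coordinates $v_k$ lie in $[0,a/2]$.

At $x_k$, the oracle supplies the cut
$$c_k(x)=\omega_k\,\chi_k(x/\varrho),\qquad\omega_k=\frac{\Gamma(v_k)}{\chi_k(p_k)}\in\Big[\frac{2\tau M}C,\ 4\tau CM\Big].$$
Then $\ell_0+c_k$ agrees with $f$ at $x_k$. Also $\|\nabla c_k\|\le4\tau C^2M/\varrho=a$, so the subgradient error is at most $a+\eta<\varepsilon$. No tilt-correction occurs, because
$$\chi_k(z/\varrho)\le\chi_k(0)-\frac a{\varrho C}\le C+C^2-2C^4\le0 .$$

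By (a), the cuts $c_1,\dots,c_k$ are nonpositive at $\varrho p_{k+1}$. By (b) and induction, those indexed by $S_k$ are in the bundle and vanish there.

Write $p_{k+1}=-\sum_{j\in S_k}\lambda_j\nabla\chi_j$. Comparing first coordinates gives $\sum\lambda_j\le C^2$. Hence $\varrho p_{k+1}$ is a combination of the vectors $-\nabla c_j$ with nonnegative weights $\varrho^2\lambda_j/\omega_j$. These weights sum to at most $\varrho^2C^3/(2\tau M)=1$.

Lemma 4.1 now gives $x_{k+1}=\varrho p_{k+1}$, and all $N$ tests fail. ∎

### 5.2 Lengthening a chain

Each step of a ramp increases $\|p_k\|^2$ by about $1/M$. This leaves room for a second chain, of radius up to about $M^{-1/2}$, in directions orthogonal to the current point. The difficulty is that the constraints of one inserted chain must not disturb any later one. We arrange this by winding the ramp around several circles.

Fix an integer $b\ge3$, and define $\gamma\in(0,\frac12)$ by
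$$1+2\gamma=\frac1{1-(3/4)^b}.$$

**Lemma 5.2.** *Let $M\ge1$ and $J=\lceil M\rceil$. There are vectors $q_j$ and unit vectors $\nu_j\perp q_j$ in $\mathbb R^{2b+1}$, for $0\le j<J$, with the following properties.*

1. *$\|q_j\|\le4$. The first coordinate of $q_j$ is at least $1$, and that of $\nu_j$ is at least $1/(5b)$. The vector $q_0$ has first coordinate $1$ and $\|q_0\|^2\le2$.*
2. *If $m=i-j>0$, then $\langle q_j,q_i-q_j\rangle\ge m/M$ and $\langle q_j,\nu_i\rangle\ge-2m/M$.*
3. *If $i>j$, then $\langle\nu_j,q_i\rangle\ge M^{-1/2-\gamma}/(5b)$.*
4. *$2/M\le\langle q_{j+1},q_{j+1}-q_j\rangle\le7/M$ and $0\le\langle\nu_j,q_{j+1}\rangle\le3/\sqrt M$.*

*Proof.* For $1\le l\le b+1$, let $P_l=M^{(1+2\gamma)(3/4)^{l-1}-2\gamma}$. Then
$$M=P_1\ge\dots\ge P_{b+1}=1,\qquad P_{l+1}^2=M^{-\gamma}P_l^{3/2}.$$
Put $R_l=\sqrt{P_l/(bM)}$ and $R=\sum_{l\le b}R_l$. Then $1/\sqrt b\le R\le\sqrt b$ and $\sum_{l\le b}R_l^2\le1$. Define vectors in $\mathbb R^{2b}$ by
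$$\theta_j=\Big(\cos\frac j{P_l},\ \sin\frac j{P_l}\Big)_{l\le b},\qquad\psi_j=\Big(R_l\cos\frac j{P_l},\ R_l\sin\frac j{P_l}\Big)_{l\le b}.$$
With $t_j=1+2j/M\in[1,3]$, set
$$q_j=(t_j,\psi_j),\qquad\nu_j=\frac{(R/t_j,\,-\theta_j)}{n_j},\qquad n_j=\sqrt{R^2/t_j^2+b}\in[\sqrt b,\sqrt{2b}\,].$$
Since $\langle\theta_j,\psi_j\rangle=R$, we have $\nu_j\perp q_j$. Property 1 is immediate.

Let $m=|i-j|\ge1$, and note that $m\le M$. Using $1-\cos t\le t$ for $t\ge0$, we get
$$\tfrac12\|\psi_i-\psi_j\|^2=\sum_{l\le b}R_l^2\Big(1-\cos\frac m{P_l}\Big)\le\frac mM .$$
All the $\psi_j$ have the same norm, so
$$\langle q_j,q_i-q_j\rangle=t_j(t_i-t_j)-\tfrac12\|\psi_i-\psi_j\|^2 .$$
This gives the first assertion of property 2 and, with the indices exchanged, the first assertion of property 4.

Next,
$$n_j\langle\nu_j,q_i\rangle=\frac R{t_j}(t_i-t_j)+d(m),\qquad d(m):=\sum_{l\le b}R_l\Big(1-\cos\frac m{P_l}\Big)\ge0.\tag{5.1}$$
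Since $R/t_j\le n_j$, exchanging the indices gives the second assertion of property 2. Since $d(1)\le\sum_lR_l/(2P_l^2)\le\sqrt b/(2\sqrt M)$, we also get the second assertion of property 4.

For property 3, choose $l\le b$ with $P_{l+1}\le m\le P_l$. As $1-\cos t\ge t^2/3$ on $[0,1]$,
$$d(m)\ge\frac{R_lm^2}{3P_l^2}\ge\frac{P_{l+1}^2}{3\sqrt{bM}\,P_l^{3/2}}=\frac{M^{-1/2-\gamma}}{3\sqrt b}.$$
Substitute this in (5.1) and use $n_j\le\sqrt{2b}$. ∎

**Lemma 5.3.** *If $\beta$ is attained in $\mathbb R^n$, then $1+(\frac12-\gamma)\beta$ is attained in $\mathbb R^{n+2b}$.*

*Proof.* Given $M\ge1$, put $M'=M^{1/2-\gamma}$. Take an $(M',C)$-chain $(p_k,\chi_k)$ in $\mathbb R^n$ of length $N\ge(M')^\beta$, and write $p_k=(\xi_k,w_k)\in\mathbb R\times\mathbb R^{n-1}$. Recall that $0\le\xi_k\le C$.

We work in $\mathbb R^{2b+1}\times\mathbb R^{n-1}$ and regard the vectors of Lemma 5.2 as elements of the first factor. Define linear isometries $U_j(\xi,w)=(\xi\nu_j,w)$, so that $U_j^\top q_j=0$. Set
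$$\rho=\frac{M^{-1/2-\gamma}}{20bC^3},\qquad\text{so that}\qquad\rho C\le\frac1{20\sqrt M}.$$
For $0\le j<J$, define
$$B_j(x)=\langle q_j,q_j-x\rangle,\qquad p_{j,k}=q_j+\rho U_jp_k,\qquad\chi_{j,k}(x)=\rho\,\chi_k(U_j^\top x/\rho).$$

The new chain begins with the ramp to $q_0=p_{0,1}$, whose last function is $B_0$. It continues with stages $j=0,\dots,J-1$. In stage $j$, the function $\chi_{j,k}$ is added at $p_{j,k}$ for $k=1,\dots,N$. Then, unless $j=J-1$, the function $B_{j+1}$ is added at $p_{j,N+1}$, and the next point is $p_{j+1,1}=q_{j+1}$.

The length is at least $JN\ge M^{1+(1/2-\gamma)\beta}$. We check (a)–(c), with a new constant depending only on $b$ and $C$.

*Property (c).* We have $-\nabla B_j=q_j$ and $\nabla\chi_{j,k}=U_j\nabla\chi_k$. So (c) follows from Lemma 5.2(1).

*Property (b).* The function $B_j$ vanishes at every point of stage $j$, and $\chi_{j,k}(p_{j,k'})=\rho\chi_k(p_{k'})$. At $p_{j,k+1}$, for $0\le k\le N$, take $B_j$ with weight $1$, together with the copies of the functions indexed by $S_k$, with their weights multiplied by $\rho$.

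*Property (a), new functions.* The value $\chi_{j,k}(p_{j,k})=\rho\chi_k(p_k)$ is within a factor $C$ of $\rho/M'=1/(20bC^3M)$. By Lemma 5.2(4),
$$B_{j+1}(p_{j,N+1})=\langle q_{j+1},q_{j+1}-q_j\rangle-\rho\,\xi_{N+1}\langle q_{j+1},\nu_j\rangle\in\Big[\frac1M,\frac7M\Big].$$

*Property (a), old functions.* Within the ramp, and within a single stage, the required inequalities are inherited. Every function of the ramp is at most $B_0$. It remains to consider $B_j$ and $\chi_{j,k}$ at a point $x=p_{i,k'}$ with $m=i-j>0$. By Lemma 5.2(2),
$$B_j(x)=-\langle q_j,q_i-q_j\rangle-\rho\,\xi_{k'}\langle q_j,\nu_i\rangle\le-\frac mM+\frac{2\rho Cm}M\le0 .$$
Also $U_j^\top x/\rho=(\Xi,w_{k'})$, where Lemma 5.2(3) gives
$$\Xi=\frac{\langle\nu_j,q_i\rangle}\rho+\xi_{k'}\langle\nu_j,\nu_i\rangle\ge4C^3-C\ge3C^3 .$$
Properties (a) and (c) of the original chain give $\chi_k(0,w_{k'})\le C+2C^2\le3C^2$. Therefore $\chi_k(\Xi,w_{k'})\le3C^2-\Xi/C\le0$, that is, $\chi_{j,k}(x)\le0$. ∎

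Iterating this lemma gives the result of the section.

**Theorem 5.4.** *For $n\ge1$, let*
$$\alpha_n=\max\Big\{2,\ 4-8\big(\tfrac34\big)^{\lfloor\sqrt n\rfloor}\Big\}.$$
*There is $c_n>0$ with the following property. Whenever $\varepsilon\ge16rs>0$, there are an affine function on $\mathbb R^n$ with slope at most $\varepsilon/2$, a prox-centre and an oracle for which every variant that keeps active cuts takes at least*
$$c_n\Big(\frac\varepsilon{rs}\Big)^{\alpha_n}$$
*iterations. This includes the variant that keeps every cut.*

*Proof.* An exponent attained in one dimension is attained in all higher ones. The ramp and Lemma 5.1 give the exponent $2$, which settles $n<16$.

For $n\ge16$, let $b=\lfloor\sqrt n\rfloor-1$ and $L=\lceil b/2\rceil$. Start from the ramp in $\mathbb R$ and apply Lemma 5.3 a total of $L$ times. The resulting dimension is $1+2bL\le(b+1)^2\le n$. The resulting exponent is
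$$\beta=\sum_{l=0}^L\big(\tfrac12-\gamma\big)^l\ge\frac2{1+2\gamma}-2^{-L}\ge2-3\big(\tfrac34\big)^b .$$
Hence $2\beta\ge4-8(3/4)^{\lfloor\sqrt n\rfloor}$, and Lemma 5.1 applies. ∎

For example, $\alpha_{100}>3.5$ and $\alpha_{200}>3.8$. By Theorem 3.3, applied with $K=\varepsilon$, no exponent larger than $4$ is possible for these functions in any dimension.

## 6 Conclusion

For $\varepsilon\le K$ and $s\le K/r$, we have found the worst-case number of iterations of the four variants in [6], up to absolute constants. Subgradient errors have no effect on its order while $\varepsilon=O(rs)$, and beyond that they multiply it by $(\varepsilon/(rs))^2$. Keeping more cuts does not remove this factor, and an exponent close to $4$ persists in fixed, sufficiently large dimension. Tilting at the best point does remove the factor. Neither version guarantees an error of smaller order than $\sqrt{\varepsilon K}/r$ when $\varepsilon$ is small relative to $K$.

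Two questions remain open. First, we do not know the exact exponent for the $(k+2)$-bundle in a given dimension, or whether it is always strictly less than $4$. Second, our fourth-power examples cover the 3-bundle and the variants that keep active cuts, whereas Theorem 3.3 also covers rules that keep only some of the active cuts. It would be interesting to know whether any such rule avoids the fourth power.
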